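# On the Limits of Pursuit Fields for Visibility-Based Target Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how well a pursuer can keep an evader in sight using only the geometry that the two agents have seen. We call such policies local. They include the pursuit fields of Zou, Emadi and Bhattacharya, for every weight function. Let the evader have unit speed. For every $L>0$ and $v<\max\{1,\sqrt2L\}$, we construct two polygons in which a pursuer with a map and speed $L$ tracks forever, while every local policy of speed $v$ fails in one of them. Conversely, for given $L$ and horizon $T$, there exists a local policy with memory and speed $1+10(L^{2/3}+L)$ that tracks until $T$ whenever a pursuer with a map and speed $L$ can. This holds in all bounded polygonal environments. The two bounds meet as $L\to0$, so the evader's speed is the threshold for any such guarantee.

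## I. Introduction

A mobile camera that follows an intruder through a building has to choose its motion in real time, often without a floor plan. Practical tracking rules therefore react to the corners that are in view. This work asks how much such rules must lose against a pursuer who plans with the whole map.

The problem of maintaining visibility of a moving target goes back to [1]. In [2], guaranteed strategies are derived around a single corner. Zou, Emadi and Bhattacharya [3] treat the corner as a state-constrained optimal control problem, and that analysis is continued in [4]. The value of the game near a corner is studied in [5]. For general environments, [3] uses the pursuit field of [6], a weighted sum of one-corner velocities over the corners visible to both agents. It gives no guarantee for the field and leaves the choice of weights open. Other rules based on the current view appear in [7], [8], and [9] shows numerically how some greedy rules fail.

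The cost of having no map is usually measured by competitive analysis. Constant ratios are known for looking around a corner [10], reaching the kernel of a polygon [11], and exploring a simple polygon [12]. These tasks have no moving opponent. Compensating for missing information with extra speed is standard in scheduling [13], and Klein and Suri [14] apply this idea to tracking with a noisy position sensor. We know of no earlier competitive bounds for maintaining visibility of an evader in an unknown environment.

In this paper, we bound the infimal speed $g(L,T)$ at which a local policy can track until time $T$ whenever a pursuer with a map and speed $L$ can. For all $L>0$ and $0<T\le\infty$, we prove

$$\max\{1,\sqrt2L\}\ \le\ g(L,T)\ \le\ 1+10(L^{2/3}+L).\tag{1}$$

There are three contributions. First, a local pursuer slower than the evader has no guarantee, even in simple polygons with eleven vertices where an arbitrarily slow informed pursuer wins. Second, a speed factor of at least $\sqrt2$ is lost at every speed. Hence no weight function lets a pursuit field guarantee a positive fraction of the optimal tracking time. Third, the first bound is asymptotically tight among local policies. In terms of the speed ratio $a=1/L$ of [3], the factor $g/L$ lies between $\max\{a,\sqrt2\}$ and $a+10a^{1/3}+10$. The policy behind the upper bound is not a pursuit field. It uses memory, depends on $L$ and $T$, and is obtained by a compactness argument.

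Section II defines local policies. Section III gives the lower bounds, Section IV gives the upper bound, and Section V concludes.

## II. Problem Statement

An *environment* is a compact polygonal region $F\subset\mathbb R^2$, possibly with holes. The view from $x$ is $V_F(x)=\{z:[x,z]\subset F\}$, so a line of sight may graze an obstacle. An *instance* is a triple $(F,p_0,e_0)$ with $e_0\in V_F(p_0)$. An evader path is a 1-Lipschitz path $e$ in $F$ from $e_0$.

A *strategy of speed $v$* answers each evader path with a $v$-Lipschitz path $p$ in $F$ from $p_0$, where $p|_{[0,t]}$ depends only on $e|_{[0,t]}$. It *tracks until $T$* if $e(t)\in V_F(p(t))$ for every $e$ and every finite $t\le T$. Let $\mathcal I(L,T)$ be the set of instances in which some strategy of speed $L$ tracks until $T$.

We write $F\equiv_xF'$ if $F$ and $F'$ coincide on an open set containing $V_F(x)\cup\{x\}$. Such environments offer the same view from $x$. They also have the same two edge directions at each visible corner, even if one edge is hidden.

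**Proposition 1.** *If $F\equiv_xF'$, then $V_{F\cup F'}(x)=V_F(x)=V_{F'}(x)$. In particular, $\equiv_x$ is an equivalence relation. Moreover, $\{x:F\equiv_xF'\}$ is open.*

*Proof.* Let $U$ be the open set in the definition, and let $[x,z]\subset F\cup F'$. Then $x\in F$. The maximal initial piece of $[x,z]$ in $F$ ends in $U$, where $F\cup F'$ coincides with $F$, so it ends at $z$. This gives the first equality. The second follows from $V_F(x)\subset F\cap U\subset F'$. Finally, if $x_n\to x$ and $z_n\in V_F(x_n)\setminus U$, then a limit point of $(z_n)$ lies in $V_F(x)\setminus U$, which is impossible. Thus $U$ also serves for all points near $x$. ∎

A *policy* of speed $v$ chooses a strategy of speed $v$ for each instance in a given class. Consider two instances $(F,p_0,e_0)$ and $(F',p_0,e_0)$, evader paths $e,e'$ that agree on $[0,t]$, and the responses $p,p'$. The policy is *local* if, in every such situation,

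$$F\equiv_{p(u)}F'\ \text{ and }\ F\equiv_{e(u)}F'\ \text{ for all }u\le t\quad\Longrightarrow\quad p=p'\text{ on }[0,t].\tag{2}$$

We define $g(L,T)$ as the infimum of the speeds of local policies that track until $T$ on all of $\mathcal I(L,T)$.

The pursuit fields of [3] are computed from the agents' positions and the wedges at the corners visible to both. With any deterministic integration rule, they therefore satisfy (2). This holds for every weight function, with or without the added vector toward the evader. Condition (2) also permits unlimited memory and computation.

## III. Target Tracking in Two Indistinguishable Polygons

In this section, we construct pairs of polygons that look the same until it is too late for the pursuer to react. For finite $T$, the examples can be scaled down so that the escape occurs before $T$. The two propositions below therefore prove the lower bound in (1).

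### A. A Pursuer Slower Than the Evader

The first polygon is a flat room, with a narrow corridor along its floor and a narrow gallery along its ceiling. One end of the gallery hides a pocket. While the evader is in the corridor, the pursuer must stay near the floor, and from there she cannot tell which end it is.

**Proposition 2.** *For every $L>0$ and $v<1$, there are two instances in $\mathcal I(L,\infty)$, both simple polygons with eleven vertices, such that every local policy of speed $v$ loses the evader in one of them.*

*Proof.* Choose $0<\ell<(1-v)/10$, so that $v(1+10\ell)<1$. Put
$$H=\tfrac12\ell\min\{1,L\},\qquad w=\ell H/10,\qquad M=3\ell+1/L.$$
The corridor, room and gallery are the convex sets
$$\begin{aligned}
C&=[-M,1]\times[0,w],\\
Q&=\operatorname{conv}\{(-\ell,0),(1,0),(1,H),(0,H)\},\\
S&=[-\ell,1+\ell]\times[H-w,H].
\end{aligned}$$
Let $k_1=(0,H)$, $k_2=(1,H)$, $z_1=(-2\ell,H-2w)$ and $z_2=(1+2\ell,H-2w)$. The pockets are
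$$Z_1=\operatorname{conv}\{k_1,(-2\ell,H),z_1\},\qquad Z_2=\operatorname{conv}\{k_2,(1+2\ell,H),z_2\}.$$
Set $F_i=C\cup Q\cup S\cup Z_i$, $p_0=(0,0)$ and $e_0=(-M,0)$. Each $F_i$ is a simple polygon with eleven vertices.

*Tracking with the map.* In $F_i$, the pursuer first walks along the floor to the point below $k_i$. This takes time at most $1/L$, during which both agents are in $C$ and the evader has abscissa at most $-3\ell$. Afterwards she keeps her abscissa and stays at height $H\min\{1,2d/\ell\}$, where $d$ is the evader's geodesic distance from $C\setminus Q$. Her speed is at most $2H/\ell\le L$.

Points of $C\setminus Q$ have abscissa at most $-0.9\ell$. A path from there to $S\cup Z_i$ crosses height $3H/4$, where every point of $F_i$ has abscissa at least $-\ell/4$. Hence $d\ge\ell/2$ on $S\cup Z_i$. So the pursuer is always in $Q$, is in $C$ when the evader is in $C\setminus Q$, and is at $k_i\in S\cap Z_i$ when he is in $S\cup Z_i$. The agents always share a convex piece of $F_i$, so she tracks forever.

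*The polygons look the same from below height $H/2$.* They differ only within the compact set
$$E=(Z_1\cap\{x\le-\ell\})\cup(Z_2\cap\{x\ge1+\ell\}).$$
Consider a segment in $F_1\cup F_2$ that starts in $E$. To leave $S\cup Z_1\cup Z_2$, it must first cross $S$ over the interval $[-\ell,-\ell/2]$ or $[1,1+\ell]$. Its slope is then at most $2w/\ell=H/5$ in absolute value. Everything outside $C$ lies in a vertical strip of width less than 2. The segment therefore stays above height $H-2w-2H/5>H/2$. Thus $F_1\equiv_xF_2$ for every point $x\in F_1$ of height below $H/2$.

*Escape.* The evader walks along the floor to $(-2\ell,0)$. During this walk, any sight line from him that leaves $C$ crosses $C$ over $[-2\ell,-\ell]$. Its slope is at most $H/10$, so it stays below height $w+H/5<H/2$. Suppose the policy tracks in both polygons. By (2), the pursuer then has the same abscissa $\xi$ in both when the walk ends.

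A ray from $z_i$ into $F_i$ runs inside $Z_i$ until it meets the ceiling. Hence $z_1$ is visible only from $\{x\le0\}$, and $z_2$ only from $\{x\ge1\}$. Going through $(-\ell,0)$ and $k_i$, the evader reaches $z_1$ within further time $5\ell$, or $z_2$ within further time $1+5\ell$. Therefore
$$\xi\le5\ell v,\qquad 1-\xi\le(1+5\ell)v.$$
Adding these gives $1\le v(1+10\ell)$, a contradiction. ∎

### B. Arbitrary Speeds

The second example has two thin branches. The pursuer must move far upward to cover one of them, or far downward to cover the other, and she has no time to learn which is needed.

**Proposition 3.** *For every $L>0$ and $v<\sqrt2L$, there are two instances in $\mathcal I(L,\infty)$ such that every local policy of speed $v$ loses the evader in one of them.*

*Proof.* Let $\tau=\sqrt2-1$. Choose $\mu\in(v,\sqrt2L)$ and $\delta\in(0,1)$ with $v(1+3\delta)<\mu$. For large $D$, put
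$$Q=[0,2D]\times[-D,D],\quad p_0=(D,0),\quad e_0=(\tau,0),\quad z_0=(-1,\delta).$$
Let $J_0,J_1,J_2$ be the segments of the line $x=D$ with ordinates in $[-4\mu,4\mu]$, $[\tau\mu,3\mu]$ and $[\mu,2\mu]$, respectively. Let $K(z,J)$ be the cone with apex $z$ spanned by $J$.

Let $X$ be the union of the segment from the origin to $e_0$ and the closed disk of radius $\tau v$ about $p_0$. Let $Y$ be the set of points within distance $v(\tau+1+3\delta)$ of $p_0$ whose ordinate is at most $v(1+3\delta)$. Fix $D$ so large that:

- the triangle $Z_0=\operatorname{conv}(z_0,J_0)$ has only positive ordinates in $\{x\le0\}$;
- the origin is within geodesic distance $1+2\delta$ of $z_0$ in $Q\cup Z_0$;
- $K(z_0,J_1)$ misses $X$, and $K(z_0,J_2)$ misses $Y$.

This is possible because the slopes of all the cones tend to zero. The last condition survives small displacements of the apex.

For $j=1,2$, prolong the segment from the midpoint of $J_j$ to $z_{j-1}$ slightly beyond $z_{j-1}$, to a point $z_j$. Put $Z_j=\operatorname{conv}(z_j,J_j)$. Since $J_j$ lies in the relative interior of $J_{j-1}$, the set $Z_j\setminus Z_{j-1}$ shrinks to $z_{j-1}$ as $z_j\to z_{j-1}$. With a star denoting reflection in the $x$-axis, define
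$$F_0=Q\cup Z_0\cup Z_1\cup Z_0^*\cup Z_1^*,\qquad F_+=F_0\cup Z_2,\qquad F_-=F_+^*.$$

Fix $z_1$ close to $z_0$. In $F_0$ it is visible only from $K(z_1,J_1)$. The compact set of points seen from $X$ therefore misses $z_1$ and $z_1^*$. For $z_2$ close enough to $z_1$, we obtain $F_+\equiv_xF_0\equiv_xF_-$ for all $x\in X$.

*Tracking with the map.* By symmetry, consider $F_+$. The point $(D,\mu)$ sees $N=(Z_1\cup Z_2)\setminus Z_0$, and $(D,-\tau\mu)$ sees $N'=Z_1^*\setminus Z_0^*$. Every point of $J_0$ sees the rest of $F_+$.

The geodesic distance from $e_0$ to $N\cup N'$ is at least $\sqrt2-\eta$, and that from $N$ to $N'$ is at least $2-\eta$. Here $\eta$ is as small as we wish, by the choice of $z_1,z_2$. Since $\mu<\sqrt2L$ and $(1+\tau)\mu<2L$, the function equal to $0$ at $e_0$, to $\mu$ on $N$ and to $-\tau\mu$ on $N'$ is $L$-Lipschitz in the geodesic metric.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [15]. Truncate such an extension to $[-\tau\mu,\mu]$ and call it $f$. Then $p=(D,f(e))$ tracks forever with speed $L$.

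*Escape.* The evader walks to the origin in time $\tau$. Both agents remain in $X$, so the pursuer's position at time $\tau$ is the same in $F_+$ and $F_-$. By symmetry, assume its ordinate is at most 0. In $F_+$, the evader reaches $z_2$ within further time $1+3\delta$. The pursuer is then in $Y$. But $z_2$ is visible only from $K(z_2,J_2)$, which misses $Y$. ∎

Each construction uses two evader paths fixed in advance. A randomly chosen local policy therefore also fails against one of them with probability at least $1/2$.

## IV. Local Tracking in a General Environment

In this section, we prove the upper bound in (1). The pursuer moves on an expanding circle, ahead of every position that an informed pursuer could occupy. This leaves her one coordinate to choose. We show that two environments that have looked the same along her path never make conflicting demands on that coordinate.

Fix $L$, $T$, $p_0=0$ and $e_0\ne0$. (If $e_0=p_0$, she copies the evader's motion.) We consider only environments with $(F,p_0,e_0)\in\mathcal I(L,T)$. For each of them, fix a *reference strategy* of speed $L$ that tracks until $T$. Put
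$$\kappa=\max\{4L,2L^{1/3}\},\qquad c_0=\frac{\max\{1,L\}+L}{\sqrt{\kappa^2-L^2}},$$
$$\varepsilon=3L+10L/\kappa,\qquad c=c_0+\varepsilon/\kappa,\qquad v=\kappa\sqrt{1+c^2}.$$
We have $L/\kappa\le\min\{1/4,L^{2/3}/2\}$. Hence $\varepsilon\le3L+5L^{2/3}$ and
$$\kappa c_0\le(1+2L)(1+L^2/\kappa^2)\le1+\tfrac18L^{2/3}+\tfrac{17}8L.$$
Since $\kappa c\ge1$, it follows that
$$\max\{1,L\}\le v\le\kappa c+\min\{\kappa,\kappa^2/2\}\le1+10(L^{2/3}+L).\tag{3}$$

### A. Motion on an Expanding Circle

A *history* is a 1-Lipschitz path $h$ from $e_0$, of finite duration $t\in(0,T]$, with $|h(u)|>\kappa u$ for all $u\le t$. Let $(R,\phi)$ be the polar coordinates of $h(t)$, with the angle followed continuously from a fixed initial value.

A *beam* is a segment that starts at $h(t)$ and ends where it first meets the disk $\{|z|\le Lt\}$. Let $y\in[-Lt,Lt]$ be the signed distance of its line from the origin. At radius $\rho\in[Lt,R]$, the beam has polar angle
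$$\theta(\rho,y)=\phi+\arcsin(y/\rho)-\arcsin(y/R).\tag{4}$$
For $\rho<R$, this is strictly increasing in $y$. We identify a beam by its *label* $\theta(\kappa t,y)$. The labels form an interval of length at most
$$2\arcsin(L/\kappa)\le2.03L/\kappa<1.\tag{5}$$

A *label function* along $h$ is a continuous choice $s(u)$ of a label at each time. A pursuer following it is at the point $p(u)$ with polar coordinates $(\kappa u,s(u))$, which lies on the beam. This is a variant of the radial strategy in the lion and man game [16]. Call $s$ *$c$-slow* if it is $c$-Lipschitz as a function of $\log u$. In that case her speed is at most $v$.

**Proposition 4.** *Let $E$ be closed. If two label functions along a history have their beams in $E$ throughout $(0,t]$, then every beam between them at time $t$ lies in $E$. The same holds for label functions on $[t_0,t]$, provided all beams between them at time $t_0$ lie in $E$.*

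*Proof.* Let $W(u)$ be the union of the beams between the two labels at time $u$. It is bounded by two beams and an arc of radius $Lu$, all of which move continuously. Suppose $z\in W(t)\setminus E$. Since $E$ is closed, we may take $|z|>Lt$. Then $z$ is never on the boundary of $W(u)$ for $u\le t$, so it lies in $W(u)$ at all these times. In the second case, this contradicts $W(t_0)\subset E$. In the first, letting $u\to0$ gives $z\in[p_0,e_0]$. That segment is a limit of beams in $E$, so this is again a contradiction. ∎

### B. Safe Labels in One Environment

Let $h$ be a history in $F$. The reference pursuer is at a point $q$ with $|q|\le Lt$, so her line of sight contains a beam. We denote its label by $\sigma_F(h)$.

To bound the motion of this beam, let $(1-\lambda)q+\lambda h$, with $\lambda\in[0,1]$, be its point at radius $\rho(u)$ at time $u$. Here $\rho$ is affine and $Lu<\rho(u)\le\kappa u$. The crossing is transversal, so this point is locally Lipschitz in $u$. Its velocity normal to the beam is at most $(1-\lambda)L+\lambda$. The sine of the angle between the beam and the radius is at most $Lu/\rho$. Its polar angle $\theta$ therefore satisfies, almost everywhere,
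$$\rho|\dot\theta|\le\frac{(1-\lambda)L+\lambda+|\dot\rho|Lu/\rho}{\sqrt{1-(Lu/\rho)^2}}.\tag{6}$$
Taking $\rho=\kappa u$ shows that $\sigma_F$ is $c_0$-slow along every history in $F$.

Among the labels whose beams lie in $F$, let $I_F(h)=[\alpha_F(h),\beta_F(h)]$ be the connected component containing $\sigma_F(h)$. Proposition 4 has the following consequence.

$(*)$ *A label function whose beams lie in $F$ stays in $I_F$, provided it starts in $I_F$ or is defined on all of $(0,t]$.*

Following the extension formula of [15], define
$$A_F(h)=\sup_{h'}\Big[\alpha_F(h')-c\log\frac{t'}t\Big],\qquad B_F(h)=\inf_{h'}\Big[\beta_F(h')+c\log\frac{t'}t\Big].$$
Here $h'$ ranges over the histories in $F$ that extend $h$, including $h$ itself, and $t'$ is the duration of $h'$. Since $\sigma_F$ is $c$-slow,
$$\alpha_F\le A_F\le\sigma_F\le B_F\le\beta_F.\tag{7}$$
Along a history, the set of extensions shrinks. Hence
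$$A_F-c\log t\ \text{ is nonincreasing},\qquad B_F+c\log t\ \text{ is nondecreasing}.\tag{8}$$

### C. Two Environments That Look the Same

The next proposition is the main step. We abbreviate the subscripts $F_\pm$ to $\pm$.

**Proposition 5.** *Let $h$ be a history of duration $t$ in $F_+\cap F_-$. Suppose the pursuer follows a label function $s$ on $(0,t]$ whose beams lie in $F_+\cap F_-$, and that $F_+\equiv_{p(u)}F_-$ for all $u\le t$. Then $B_-(h)<s(t)<A_+(h)$ is impossible.*

*Proof.* Suppose both inequalities hold. There are extensions $h^\pm$ in $F_\pm$, of durations $t^\pm$, such that
$$\alpha_+(h^+)>s(t)+c\Delta^+,\qquad\beta_-(h^-)<s(t)-c\Delta^-,\tag{9}$$
where $\Delta^\pm=\log(t^\pm/t)$. Since $\sigma_\pm$ are $c_0$-slow, we have $\sigma_-(h)<s(t)<\sigma_+(h)$ and
$$\kappa\,(\sigma_+(h)-\sigma_-(h))>\varepsilon(\Delta^++\Delta^-).\tag{10}$$
By (5) and $\varepsilon\ge3L$, this gives $\Delta^\pm<0.68<\log2$. Thus $t^\pm<2t$.

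*Step 1: beams that meet the past path.* Let $r=4Lt$. Let $\Gamma$ be the part of the pursuer's path between radii $r$ and $\kappa t$, and let $\omega_0=s(r/\kappa)$ be its initial angle. Every beam of an extension at a time $u\in[t,2t]$ spans these radii. Write $\omega(\zeta)$ for the angle at radius $r$ of the beam with label $\zeta$.

By (4), between radii $\kappa t$ and $\kappa u$ we have
$$\Big|\frac{\partial\theta}{\partial\log\rho}\Big|=\frac{|y|}{\sqrt{\rho^2-y^2}}\le\frac{4L}{\sqrt3\,\kappa}\le c.$$
The intermediate value theorem now shows that the beam meets $\Gamma$ if
$$\zeta\ge s(t)+c\log(u/t)\quad\text{and}\quad\omega(\zeta)\le\omega_0.\tag{11}$$

Suppose the extension lies in both environments. By Proposition 4, a beam between $\sigma_-$ and $\sigma_+$ lies in $F_+\cup F_-$. If it also meets $\Gamma$, we call it *confirmed*. By Proposition 1, a confirmed beam lies in both environments, and they coincide on a neighborhood of it.

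*Step 2: at some time $u\in[t,t^+]$, the path $h^+|_{[0,u]}$ lies in $F_-$ and $\omega(\sigma_-)\ge\omega_0$.* Let $u_1\le t^+$ be the last time up to which $h^+$ stays in $F_-$. Suppose that $\omega(\sigma_-)<\omega_0$ on $[t,u_1]$. Along $h^+$ on this interval, slowness and (9) give
$$\sigma_-(u)<s(t)+c\log(u/t)<\sigma_+(u).$$
Define a label function $\zeta$ between $\sigma_-$ and $\sigma_+$ by
$$\omega(\zeta(u))=\min\{\omega(\sigma_+(u)),\omega_0\}.$$
Its beam either passes through the initial point of $\Gamma$ or satisfies (11), so it is confirmed. In particular, $F_+$ and $F_-$ coincide near $h^+(u_1)$. This forces $u_1=t^+$.

We next check that $\zeta(t)\in I_+(h)$. By $(*)$, we have $s(t)\in I_+(h)$, which settles the case $\zeta(t)\ge s(t)$. Otherwise, each beam with label in $[\zeta(t),s(t)]$ has angle at least $\omega_0$ at radius $r$ and at most $s(t)$ at radius $\kappa t$. It meets $\Gamma$ and is confirmed. So $\zeta(t)\in I_+(h)$ in this case too.

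By $(*)$, we get $\zeta(t^+)\in I_+(h^+)$, and then (9) gives $\zeta(t^+)>s(t)+c\Delta^+$. Every label in $[s(t)+c\Delta^+,\zeta(t^+)]$ satisfies (11), so its beam is confirmed. Hence $\alpha_+(h^+)\le s(t)+c\Delta^+$, contrary to (9). This proves the claim of Step 2.

*Step 3: the reference beams are close.* Apply (6) with $\rho=r$ and $u\in[t,2t]$. The point at radius $r$ is within distance $r+Lu$ of $q$, and at distance at least $\kappa u-r$ from the evader. Hence $\lambda\le5L/\kappa$, and the reference beams satisfy
$$r|\dot\omega|\le\tfrac2{\sqrt3}(L+5L/\kappa).$$
By convexity of the exponential, $t^\pm-t\le t\Delta^\pm/\log2$. Also $2/(\sqrt3\log2)<2$. Step 2 therefore gives
$$r\,(\omega_0-\omega(\sigma_-(h)))\le\varepsilon t\Delta^+.$$
The mirror argument along $h^-$ gives $r\,(\omega(\sigma_+(h))-\omega_0)\le\varepsilon t\Delta^-$.

Finally, by (4),
$$\rho\,\frac{\partial\theta}{\partial y}=\frac{\rho}{\sqrt{\rho^2-y^2}}-\frac{\rho}{\sqrt{R^2-y^2}}$$
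is decreasing in $\rho$. Thus the arc between two beams is no longer at radius $\kappa t$ than at radius $r$. Therefore
$$\kappa t\,(\sigma_+(h)-\sigma_-(h))\le r\,\big(\omega(\sigma_+(h))-\omega(\sigma_-(h))\big)\le\varepsilon t(\Delta^++\Delta^-).$$
This contradicts (10). ∎

### D. Construction of the Policy

**Proposition 6.** *For every $L>0$ and $0<T\le\infty$, some local policy of speed at most $1+10(L^{2/3}+L)$ tracks until $T$ on all of $\mathcal I(L,T)$. It does not use the evader's view: (2) holds without the hypothesis $F\equiv_{e(u)}F'$.*

*Proof.* We first treat a finite family of environments. The pursuer works in stages. In each stage, $\mathcal C$ is the set of members that have been equivalent to the true environment from all her positions so far.

If $|e(t)|$ ever falls to $\kappa t$, then (4) shows that her position tends to the evader's. From then on she copies his motion. If time $T$ comes first, she stops. We may therefore assume that the evader's path is a history.

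*Initial stage.* Let $\mathcal C$ be the class of the true environment under $\equiv_{p_0}$. All choices in this stage depend only on $\mathcal C$. Its members coincide on a neighborhood of $[p_0,e_0]$. Choose $0<\bar t<\min\{T,|e_0|/(1+\kappa)\}$ so small that all beams up to time $\bar t$ lie in this neighborhood. By Proposition 1, we may also require the members to be equivalent from every point within $\kappa\bar t$ of $p_0$.

Choose $t_1>0$ with $(c-c_0)\log(\bar t/t_1)\ge1$, and fix $G\in\mathcal C$. Until time $t_1$, the pursuer follows $s=\sigma_G$.

Let $h'$ extend the resulting history in some $F\in\mathcal C$, with duration $t'$. If $t'\le\bar t$, then $(*)$ gives $\alpha_F(h')\le\sigma_G(h')$. If $t'>\bar t$, then (5) gives
$$\alpha_F(h')\le\sigma_F(h')\le s(t_1)+1+c_0\log(t'/t_1).$$
In both cases, $\alpha_F(h')\le s(t_1)+c\log(t'/t_1)$. Together with the symmetric bound, this shows that at time $t_1$,
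$$A:=\max_{F\in\mathcal C}A_F\ \le\ s\ \le\ B:=\min_{F\in\mathcal C}B_F.\tag{12}$$

*Later stages.* Suppose (12) holds at the start $t_k$ of a stage. While the history lies in all members of $\mathcal C$, put
$$\underline s(t)=\max\Big\{s(t_k)-c\log\frac t{t_k},\ \sup_{t_k\le u\le t}\Big[A(u)-c\log\frac tu\Big]\Big\},$$
$$\overline s(t)=\min\Big\{s(t_k)+c\log\frac t{t_k},\ \inf_{t_k\le u\le t}\Big[B(u)+c\log\frac tu\Big]\Big\}.$$
By (8) and (12), both functions are $c$-slow and start at $s(t_k)$. They satisfy $\underline s\ge A$ and $\overline s\le B$. The pursuer follows $s=(\underline s+\overline s)/2$. The stage ends at the first time when the members of $\mathcal C$ are not all equivalent from her position. If there is such a time, there is a first one, by Proposition 1.

Before the stage ends, $s$ is a label whose beam lies in every member. If $\underline s\le\overline s$, this follows from (7). If $\underline s>\overline s$, then by slowness each of them equals the second entry in its definition. So (7) gives
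$$\min_{F\in\mathcal C}\sigma_F\le\overline s<s<\underline s\le\max_{F\in\mathcal C}\sigma_F.$$
By Proposition 4, the beam lies in the union of two members. It contains the pursuer, so by Proposition 1 it lies in all members. In either case she sees the evader, and the members coincide near him. He therefore cannot leave any member before the stage ends.

We claim that in fact $\underline s\le\overline s$ throughout. Suppose the gap $\underline s-\overline s$ is positive at a time $t$ before the stage ends. Let $u<t$ be the last time at which the gap has half its value at $t$.

If $A(u)<\underline s(u)$, then (8) shows that $\underline s$ falls at rate $c$ in logarithmic time just after $u$. The gap then cannot increase just after $u$, contrary to the choice of $u$. So $A(u)=\underline s(u)$, and likewise $B(u)=\overline s(u)$. Hence $B(u)<s(u)<A(u)$. This contradicts Proposition 5, applied to members attaining $A(u)$ and $B(u)$.

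By continuity of $\underline s$ and $\overline s$, (12) also holds at the end of the stage. The pursuer then discards the members that look different from the true environment, which preserves (12), and starts the next stage. There are finitely many stages. She tracks with speed at most $v$, and her path depends only on the evader's past and the successive sets $\mathcal C$. This is the required policy for a finite family.

*All environments.* We use the standard compactness argument. For each environment $F$ and evader path $e$, consider the $v$-Lipschitz paths in $F$ from $p_0$ that see $e$ until $T$. They form a nonempty compact set under locally uniform convergence. The product of these sets is compact by Tychonoff's theorem.

Each instance of (2), with the evader's view omitted, defines a closed subset of this product. Indeed, its hypothesis is an open condition on $p$ by Proposition 1, and its conclusion is a closed condition. The instances with $F=F'$ say that the responses form a strategy.

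Finitely many of these conditions involve only finitely many environments, so they can be satisfied together. By compactness, all of them can. The speed bound is (3). ∎

## V. Conclusion

In this paper, we bounded what can be achieved by tracking policies built from visible geometry. Whatever its weights, a pursuit field needs a speed advantage of at least $\max\{a,\sqrt2\}$ to match an informed pursuer with speed ratio $a$. Among all local policies, the best factor is $a+O(a^{1/3})$ as $a\to\infty$. In particular, for every $v>1$, some local policy of speed $v$ matches all sufficiently slow informed pursuers. For $v<1$, there is no positive informed speed that a local policy can always match.

We have not decided the case $v=1$. For fast pursuers, the asymptotic factor is only located between $\sqrt2$ and 10. It also remains open whether an efficiently computable or memoryless policy attains the upper bound.
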